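# Random Features and a Single Neuron: The Exponential Barrier Ends at the Absolute Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard argument that neural networks are more than kernel methods is that random features cannot approximate one ReLU neuron over Gaussian inputs in $\mathbb R^d$, unless there are exponentially many of them. This was proved for the squared loss by Yehudai and Shamir, and sharpened in later works. We determine how far it extends along the scale of losses $|\hat y-y|^p$: it holds precisely when $p\ge1$. For every $p<1$ there is $\gamma<1$ such that $\exp(d^\gamma)$ random ReLU features with sparse Gaussian weights approximate *all* neurons of polynomial norm, with stretched-exponentially small error and bounded output weights. This holds for every light-tailed input distribution, and $\gamma$ tends to $1/2$ as $p\to0$. For $p\ge1$ the same task needs $d^{\Omega(d)}$ features of any kind. The main ingredient is a family of probabilistic polynomials for iterated addition, of degree $n^{1-\Omega(1)}$, whose error has a small $p$-th moment. We also show that for spherical bias-free ReLU features, the exponential barrier holds for all $p>0$.

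## 1 Introduction

Many guarantees for wide neural networks are proved by comparing the network to a linear predictor
$$N(x)=\sum_{i=1}^r u_if_i(x),$$
where the features $f_i$ are drawn without looking at the target. Yehudai and Shamir [16] exposed a basic weakness of this comparison. For standard Gaussian inputs, they found a neuron with $\|w^*\|=d^3$ for which
$$\mathbb E_x\big(N(x)-[\langle w^*,x\rangle+b^*]_+\big)^2\le\tfrac1{50}\qquad\text{forces}\qquad r\cdot\max_i|u_i|\ge\exp(\Omega(d)).\tag{1}$$
Later work removed the dependence on the $u_i$ and the need to choose the bias [9, 15]. These proofs all use the squared loss, and they work by finding many nearly orthogonal functions. They leave open whether random features have to be wrong on many inputs, or only very wrong on a few.

The losses $|\hat y-y|^p$ separate these possibilities, since lowering $p$ lowers the price of rare large errors. In this paper we show that the exponential barrier has a sharp threshold at $p=1$. Our main result is that for every $p<1$, even $p=0.999$, there are $\gamma<1$ and $c>0$ such that a random one-hidden-layer ReLU network achieves
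$$\mathbb E_x\big|N(x)-[\langle w^*,x\rangle+b^*]_+\big|^p\le\exp(-d^c)\qquad\text{with}\qquad r=\lceil\exp(d^\gamma)\rceil,\quad\max_i|u_i|\le1.$$
One draw of the hidden layer serves all neurons with $\|w^*\|,|b^*|\le\exp(d^c)$. The hidden weights are independent Gaussians, each kept with probability $1/\sqrt d$.

We complement this with two lower bounds. The first shows that (1) remains true for all $p\ge1$, where the number of features required is $d^{\Theta(d)}$. The second concerns the basic example of [16], bias-free neurons with uniformly random directions. For these the barrier holds for every $p>0$, for targets of large enough polynomial norm. Thus below the threshold the choice of features matters.

Our positive result is about approximation. The losses with $p<1$ are not convex, and we do not claim that the output weights can be found efficiently. We also do not determine the best exponent $\gamma$.

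### Related Work

**Lower Bounds for Linear Methods.** Barron [3] proved an exponential lower bound for approximating a class of smooth functions by a fixed subspace. Kamath, Montasser and Srebro [9] removed the weight bound from (1). They also observed that extending such dimension bounds to the zero-one loss runs into open problems in circuit complexity. Wu and Long [15] characterized the best error for neurons on the sphere through the spectrum of a kernel. Ghorbani et al. [6] and Hsu et al. [8] obtained tight bounds for other regimes and target classes. These results are for the squared loss. Dimension lower bounds for convex surrogate losses, in a different learning problem, appear in [5].

**Probabilistic Polynomials and Rigidity.** Alman and Williams [1] showed that every symmetric function of $n$ bits has a random polynomial of degree $O(\sqrt{n\log(1/\epsilon)})$ that is wrong with probability at most $\epsilon$ on each input. In [2] they used the polynomial method to show that the Walsh–Hadamard matrix is not rigid. Such polynomials suit *bounded* losses, because the size of a wrong value is not controlled. Bounding that size by an exponential in the degree gives a $p$-th moment estimate only when the degree is linear in $n$.

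The work closest to ours is that of Malykhin, who carried these ideas over to Kolmogorov widths. He showed that the first $m$ Walsh functions can be approximated in $L^p$, $p<2$, in dimension $m^{1-\delta}$ [10]. He also showed that the first $m$ trigonometric functions can be approximated in very low dimension in measure, and by $o(m)$ harmonics in $L^p$, $p<1$ [11]. We are not aware of an $m^{o(1)}$ bound for any fixed $p>0$. Theorem 3.2 gives one for the Walsh system for all $p<1$.

### Notation

We write $[t]_+=\max\{0,t\}$ and $\mathcal L_p(f,g)=\mathbb E_x|f(x)-g(x)|^p$. Norms and inner products of functions are taken with respect to the input distribution. For $p\le1$ we often use $|a+b|^p\le|a|^p+|b|^p$, by which $\mathcal L_p$ satisfies the triangle inequality.

A distribution on $\mathbb R^d$ is *light-tailed* if $\mathbb E\exp(\|x\|^2/4d)\le2$. Examples are $N(0,I_d)$ and any distribution on $[-1,1]^d$. Such a distribution satisfies
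$$\mathbb E\|x\|^2\le3d,\qquad\Pr[\|x\|>d]\le2e^{-d/4}.\tag{2}$$
In Section 3 and Appendices A–C, implicit constants may depend on $p$ and on the chosen exponents.

## 2 Rare Errors and the Exponent One

The threshold is already visible on the Boolean cube. Fix $p$. A *$\delta$-approximator* for $f:\{0,1\}^n\to[0,1]$ is a random multilinear real polynomial $P$, with finite support, such that
$$\mathbb E_P|P(z)-f(z)|^p\le\delta\qquad\text{for every }z\in\{0,1\}^n.$$
Its degree is the largest degree in its support.

Consider parity, written in signs as $\prod_{i\le k}s_i$. It is orthogonal to every polynomial of degree less than $k$, so every such polynomial has average absolute error at least $1$. For $p\ge1$ nothing can be saved. For $p<1$ this correlation can be carried by a rare event at almost no cost.

**Lemma 2.1.** *Let $p\in(0,1)$, and define $\eta\in(0,\frac12)$ by $H(\eta)=(1-p)/4$, where $H$ is the binary entropy. Then the parity of $k$ bits has a $2^{-(1-p)k/4}$-approximator of degree at most $(1-\eta)k$.*

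*Proof.* Put $s_i=1-2z_i$, draw independent uniform signs $\xi_i$, and expand
$$\prod_{i=1}^ks_i=\sum_{T\subseteq[k]}\ \prod_{i\in T}(s_i-\xi_i)\prod_{i\notin T}\xi_i.$$
Let $\Pi$ be the sum of the terms with $|T|\le(1-\eta)k$. At most $2^{H(\eta)k}$ terms are omitted. Since $\mathbb E|s_i-\xi_i|^p=2^{p-1}$, each omitted term has $p$-th moment $2^{-(1-p)|T|}\le2^{-(1-p)k/2}$. Hence $(1-\Pi)/2$ is the required approximator. $\square$

When $p$ is near $1$, this saves only a small fraction of the degree, for one special function. Most of our work goes into turning it into a power saving for any function of a sum of integers.

## 3 Sparse Random Features Approximate Every Neuron when $p<1$

A *sparse ReLU feature* is a function $x\mapsto[\langle w,x\rangle+b]_+$ whose parameters are drawn independently as follows. Each coordinate of $w$ is standard Gaussian with probability $1/\sqrt d$ and zero otherwise, and $b$ is uniform on $[-d^2,d^2]$. This law depends neither on $p$ nor on the input distribution.

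**Theorem 3.1.** *For every $p\in(0,1)$ there are $\gamma<1$ and $c>0$ such that the following holds for all large enough $d$. Fix a light-tailed input distribution, and draw $r=\lceil\exp(d^\gamma)\rceil$ independent sparse ReLU features. With probability at least $1-\exp(-d^\gamma/5)$, for every $w^*,b^*$ with $\|w^*\|,|b^*|\le\exp(d^c)$ there are $u_1,\dots,u_r\in[-1,1]$ with*
$$\mathbb E_x\Big|\sum_{i=1}^ru_i[\langle w_i,x\rangle+b_i]_+-[\langle w^*,x\rangle+b^*]_+\Big|^p\le\exp(-d^c).$$
*Moreover, any given $\gamma\in(\frac12,1)$ can be used once $p$ is small enough.*

The proof has three steps. First we construct low-degree approximators for functions of a sum. We then apply them to the binary digits of the products $w_j^*x_j$, which writes the neuron as a mixture of Gaussian bumps in few coordinates. Finally we show that sparse features reproduce all such mixtures.

### Step 1: Functions of a Sum Have Low-Degree Approximators

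**Theorem 3.2.** *For every $p\in(0,1)$ there are $\gamma_0\in[\frac12,1)$ and $C$ with the following property. Let $n,B\ge1$, $\delta\in(0,\frac12)$ and $\phi:\mathbb Z\to[0,1]$. View $\phi(a_1+\dots+a_n)$ as a function of the binary digits of $a_1,\dots,a_n\in\{0,\dots,2^B-1\}$. Then it has a $\delta$-approximator of degree at most*
$$C\,n^{\gamma_0}\big(B+\log(n/\delta)\big)^3.$$
*One can take $\gamma_0\to\frac12$ as $p\to0$.*

Raising an error to a power would require higher moments, which we do not control. Substituting *independent* approximators into a *multilinear* polynomial only multiplies independent errors, so the exponent $p$ is preserved. This lets us compose Lemma 2.1 with itself and track the low digits of a count. The high digits are recovered by bounded interpolation, and the resulting counter is iterated in an addition tree. The proof is in Appendix A.

**Remark 3.1.** Take $B=1$ and let $\phi$ be parity. It follows that for every $p<1$, the first $m=2^n$ Walsh functions lie within $o(1)$ in $L^p$ of a single subspace of dimension $\exp((\log m)^\gamma)$, for some $\gamma<1$.

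### Step 2: A Neuron Is Close to a Mixture of Low-Dimensional Bumps

Fix any $\gamma\in(\gamma_0,1)$, and set
$$c=(\gamma-\gamma_0)/5,\qquad R=\exp(d^c),\qquad h=R^{-3/p},\qquad\tau=h/d.$$
For $S\subseteq[d]$ and $y\in\mathbb R^d$, let $G_{S,y}(x)=\exp\big(-\sum_{j\in S}(x_j-y_j)^2/2\tau^2\big)$. A *$(D,\Lambda)$-mixture* is a function
$$F(x)=\sum_{|S|\le D}\mathbb E_y\big[K_S(y)\,G_{S,y}(x)\big],\qquad\sup_{S,y}|K_S(y)|\le\Lambda,$$
where $y$ is uniform on $[-4d,4d]^d$.

**Theorem 3.3.** *There are $D=O(d^{\gamma_0+3c})$ and $\Lambda=\exp(o(d^\gamma))$ such that, for every light-tailed distribution and every neuron $f(x)=[\langle w^*,x\rangle+b^*]_+$ with $\|w^*\|,|b^*|\le R$, some $(D,\Lambda)$-mixture $F$ satisfies $\mathcal L_p(F,f)=O(d^2R^{-2})$.*

The delicate point is smoothing, which is not a contraction in $L^p$ when $p<1$. We handle it by shifting the discretization grid at random. The proof is in Appendix B.

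### Step 3: Sparse Features Reproduce All Mixtures

**Theorem 3.4.** *Let $D,\Lambda$ be as above, let $d$ be large, and fix a light-tailed distribution. With probability at least $1-\exp(-d^\gamma/5)$ over $r=\lceil\exp(d^\gamma)\rceil$ sparse ReLU features, every $(D,\Lambda)$-mixture $F$ has a combination $N$ of the features with $\max_i|u_i|\le1$ and $\|N-F\|_2\le\exp(-d^\gamma/6)$.*

This is a sampling argument in the style of Rahimi and Recht [12]. Sparse weights were used to approximate sums of low-dimensional functions in [7]. The proof is in Appendix C.

### Step 4: Combining the Steps

*Proof of Theorem 3.1.* Suppose the event of Theorem 3.4 holds. Given a neuron $f$, take $F$ from Theorem 3.3 and $N$ from Theorem 3.4. By the triangle inequality and Jensen's inequality, for large $d$,
$$\mathcal L_p(N,f)\le\|N-F\|_2^p+\mathcal L_p(F,f)\le e^{-pd^\gamma/6}+O(d^2R^{-2})\le R^{-1}.$$
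The last assertion holds because $\gamma\in(\gamma_0,1)$ was arbitrary and $\gamma_0\to\frac12$ as $p\to0$. $\square$

**Remark 3.2.** Theorem 3.1 shows that the bound for general features, [16, Theorem 4.2], fails for $p<1$. So does [16, Theorem 4.1], which concerns features $f_i(Wx)$ where the rows of $W$ are uniform unit vectors.

To see this, let $W$ be $d\times d$ and $x\sim N(0,I_d)$. Given $W$, each coordinate of $Wx$ is standard Gaussian, so $Wx$ is light-tailed by Jensen's inequality. The target is a neuron in $Wx$ with weight vector $W^{-\top}w^*$. The distance $\rho_j$ from row $j$ to the span of the other rows satisfies $\Pr[\rho_j\le t]\le t\sqrt d$, and $\|W^{-1}\|_F^2=\sum_j\rho_j^{-2}$. Hence $\|W^{-1}\|\le\sqrt R$ with high probability, and Theorem 3.1 applies to all targets of polynomial norm.

## 4 Where the Exponential Barrier Holds

In this section $x\sim N(0,I_d)$, and the output weights are unrestricted.

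### 4.1 Arbitrary Features and $p\ge1$

**Theorem 4.1.** *There are universal constants $c_1,c_2>0$ such that the following holds. Let $d>c_1$, let $f_1,\dots,f_r$ be measurable functions, and let $w$ be uniform on the unit sphere. With probability at least $1-e^{-d}$ over $w$, every $u\in\mathbb R^r$ satisfies*
$$\mathbb E_x\Big|\sum_{i=1}^ru_if_i(x)-[\langle w,x\rangle]_+\Big|\ge\frac{c_2}{d}\,r^{-12/d}.$$

If the features are random, Fubini's theorem gives a fixed direction for which this holds with probability $1-e^{-d}$ over the features. For $p\ge1$, the bound $\mathcal L_p\le\frac1{50}$ implies $\mathcal L_1\le1$. At the norm $\|w^*\|=d^3$ of (1), it therefore forces $r\ge(c_2d^2)^{d/12}$. Conversely, for fixed $p$, the neurons in a net of the sphere with mesh of order $d^{-3}$ give $d^{O(d)}$ features that suffice.

The proof tests against cosines, following the use of periodic functions in [3, 16]. We add a truncation, which is possible because $L^1$ is a normed space.

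*Proof.* Let $Q=e^{16}r^{12/d}$, $\omega^2=dQ$ and $\kappa=1/(3\omega^2)$. Write $\sigma_w(x)=[\langle w,x\rangle]_+$ and $a_w(x)=\cos(\omega\langle w,x\rangle)$. With $q(t)=te^{-t^2/2}/\sqrt{2\pi}$, two integrations by parts give
$$\langle\sigma_w,a_w\rangle=-\frac1{\omega^2}\Big(q'(0)+\int_0^\infty q''(t)\cos(\omega t)\,dt\Big).$$
Since $q'(0)>\frac13$, the Riemann–Lebesgue lemma gives $|\langle\sigma_w,a_w\rangle|\ge\kappa$ for large $d$.

Next, $\langle a_w,a_v\rangle=\frac12\big(e^{-\omega^2\|w-v\|^2/2}+e^{-\omega^2\|w+v\|^2/2}\big)\ge0$. A uniform unit vector $v$ satisfies $\Pr[\|w-v\|\le t]\le t^{d-1}$, so
$$\lambda:=\mathbb E_v\langle a_w,a_v\rangle\le\int_0^\infty e^{-s}\big(2s/\omega^2\big)^{(d-1)/2}ds\le Q^{-(d-1)/2}.$$
By the Schur test, $\mathbb E_w\langle g,a_w\rangle^2\le\lambda\|g\|_2^2$ for every $g\in L^2$.

Let $V$ be the space of integrable functions in the span of the $f_i$. All other elements of the span have infinite error. By Auerbach's lemma, $V$ has a basis $(g_i)$ with $\|g_i\|_1=1$ in which each coefficient of any $N\in V$ is at most $\|N\|_1$ in absolute value. Put $T=16r/\kappa^2$ and $A=\{x:|g_i(x)|\le T\text{ for all }i\}$. Then $\Pr[A^c]\le\kappa^2/16$ and $\|g_i\mathbf 1_A\|_2^2\le T$. Hence
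$$X(w):=\sum_i|\langle g_i\mathbf 1_A,a_w\rangle|\qquad\text{satisfies}\qquad\mathbb E_wX(w)\le r\sqrt{\lambda T}.$$

Suppose that some $N\in V$ has $\|N-\sigma_w\|_1\le\kappa/4$. Then $\|N\|_1\le1$, and so
$$X(w)\ge|\langle N\mathbf 1_A,a_w\rangle|\ge\kappa-\|\sigma_w\|_2\sqrt{\Pr[A^c]}-\kappa/4\ge\kappa/2.$$
By Markov's inequality, for $d\ge18$ this has probability at most
$$8r^{3/2}\sqrt\lambda/\kappa^2\le72d^2r^{3/2}Q^{-(d-9)/4}\le72d^2e^{-2d}\le e^{-d}.$$
Since $\kappa/4=1/(12dQ)$, the theorem follows. $\square$

### 4.2 Spherical Features and Every $p>0$

For the most familiar random features, the error cannot be moved to a rare event.

**Theorem 4.2.** *There are universal constants $c_1,c_2>0$ such that the following holds. Let $d>c_1$, $r\le e^{d/1000}$ and $w^*\ne0$, and let $w_1,\dots,w_r$ be independent uniform unit vectors. With probability at least $1-e^{-d/1000}$, every $u\in\mathbb R^r$ satisfies*
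$$\Pr_x\Big[\Big|\sum_{i=1}^ru_i[\langle w_i,x\rangle]_+-[\langle w^*,x\rangle]_+\Big|\ge\frac{c_2\|w^*\|}{\log^2(2r)}\Big]\ge\frac{c_2}{\log(2r)}.$$

In particular, for every $p>0$ these features have $\mathcal L_p\ge1$ once $\|w^*\|\ge C_pd^{2+1/p}$. For $p<1$, Theorem 3.1 approximates the same targets with far fewer sparse features. The proof, in Appendix D, takes an alternating sum along a random ellipse, after which the neurons behave like four-wise independent variables.

**Remark 4.1.** Two questions remain open. The features of Theorems 3.1 and 4.2 differ both in sparsity and in having biases, and we do not know whether biases alone break the barrier. Also, for $p<1$, a fixed polynomial norm and constant error, we know no superpolynomial lower bound that holds for all features.

# Appendices

## A Functions of a Sum Have Low-Degree Approximators

Fix $p\in(0,1)$. Whenever we substitute approximators into a polynomial, each variable receives a fresh independent copy. We then reduce the result using $z_i^2=z_i$, which neither changes its values on the cube nor raises its degree.

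**Lemma A.1.**

*(a) Let $P$ be a $\delta_0$-approximator for $f:\{0,1\}^m\to[0,1]$, with $\delta_0\le1$. Let $z\in\{0,1\}^m$, and let $Y_1,\dots,Y_m$ be real random variables, independent of each other and of $P$, with $\mathbb E|Y_i-z_i|^p\le\delta\le\frac1{2m}$. Then $\mathbb E|P(Y)-f(z)|^p\le\delta_0+8m\delta$.*

*(b) If a Boolean function has a $\delta$-approximator of degree $\Delta$, with $\delta\le1$, then it has a $5\delta^2$-approximator of degree at most $3\Delta$.*

*Proof.* (a) By multilinearity,
$$P(Y)=\sum_{T\subseteq[m]}\partial_TP(z)\prod_{i\in T}(Y_i-z_i).$$
The derivative $\partial_TP(z)$ is a signed sum of $2^{|T|}$ values of $P$ on the cube, each with $p$-th moment at most $2$. Thus
$$\mathbb E|\partial_TP(z)|^p\le2^{|T|+1}.\tag{3}$$
By independence, the terms with $T\ne\emptyset$ contribute at most $2((1+2\delta)^m-1)\le8m\delta$.

(b) As in von Neumann's error correction [13], substitute three independent copies into the majority polynomial $Y_1Y_2+Y_2Y_3+Y_1Y_3-2Y_1Y_2Y_3$. If the true value is $0$, the $p$-th moment is at most $3\delta^2+2\delta^3$. The case of the value $1$ is the same, because this polynomial commutes with $Y\mapsto1-Y$. $\square$

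**Lemma A.2.** *Let $1\le M\le n$, and prescribe values in $[-1,1]$ at points of $[0,n]$ that are at least $M$ apart. Some polynomial of degree $O(n/M)$ takes these values and is bounded by $3$ on $[0,n]$.*

*Proof.* Jackson's theorem states that an $\ell$-Lipschitz function on $[0,n]$ is uniformly within $O(\ell n/m)$ of a polynomial of degree $m$. The piecewise linear interpolant of the data, extended by constants, is $2/M$-Lipschitz and bounded by $1$. So some polynomial of degree $O(n/M)$ is bounded by $3/2$ and matches the data within $1/2$. Apply the same argument to the residual data, repeat, and sum the resulting geometric series. $\square$

**Lemma A.3.** *There are arbitrarily large $n$ for which every symmetric $f:\{0,1\}^n\to\{0,1\}$ has an $n^{-3}$-approximator of degree at most $n/\log^2n$.*

*Proof.* Take $\eta$ from Lemma 2.1. For a large integer $L$, set
$$k=L^2,\qquad n=k^L,\qquad A=1+2/\eta,\qquad J=\lfloor\eta L/(4\log A)\rfloor\le L,\qquad\delta_0=2^{-(1-p)k/4}.$$
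Place the $n$ input bits at the leaves of a $k$-ary tree of height $L$. The *count* of a node is the number of ones below it. Binary digits are numbered from $0$, starting with the least significant.

*The low digits.* We claim that for $j<J$, digit $j$ of the count of a node at height $\ell$ has a $(9L^3)^\ell\delta_0$-approximator of degree at most
$$\big((1-\eta/2)k\big)^\ell A^j.$$
This is clear for $\ell=0$.

For the induction step, let $t_1,\dots,t_k$ be the counts of the children. Then
$$\Big\lfloor2^{-j}\sum_it_i\Big\rfloor=\sum_i\lfloor2^{-j}t_i\rfloor+\Big\lfloor2^{-j}\sum_i(t_i\bmod2^j)\Big\rfloor.$$
So digit $j$ of the parent is the XOR of two bits. One is the parity of the children's digits in position $j$. The other is a carry bit, determined by their digits in positions below $j$.

Let $P_1$ be the approximator of Lemma 2.1 for the first bit, and $P_2$ the exact multilinear polynomial for the second. They use disjoint variables. Thus $P_2+(1-2P_2)P_1$ is multilinear, and it is a $\delta_0$-approximator for the parent's digit as a function of at most $kJ\le L^3$ digits of the children.

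Substitute the approximators from height $\ell-1$. All errors involved are at most $\epsilon:=(9L^3)^L\delta_0=2^{-\Omega(L^2)}$, so Lemma A.1(a) applies and gives the claimed error. Each monomial contains at most $(1-\eta)k$ digits from position $j$, and at most $k$ from each lower position. The claimed degree follows from
$$(1-\eta)kA^j+k\sum_{i<j}A^i\le(1-\eta/2)kA^j.$$

At the root, each of the lowest $J$ digits of $|z|=\sum_iz_i$ therefore has an $\epsilon$-approximator of degree at most $ne^{-\eta L/2}A^J\le ne^{-\eta L/4}$.

*The high digits.* Let $M=2^J$. For each residue $a$, the indicator of $|z|\equiv a\pmod M$ is a product of $J$ digits or negated digits. By Lemma A.1(a), it has an $8J\epsilon$-approximator $I_a$ of degree at most $Jne^{-\eta L/4}$. By Lemma A.2, there is a polynomial $Q_a$ of degree $O(n/M)$, bounded by $3$ on $[0,n]$, with $Q_a(|z|)=f(z)$ whenever $|z|\equiv a\pmod M$. Then
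$$\sum_{a=0}^{M-1}I_a(z)\,Q_a(|z|)$$
is an approximator for $f$ with error at most $24MJ\epsilon=2^{-\Omega(L^2)}$ and degree $ne^{-\Omega(L)}$. Since $\log n=2L\log L$, both bounds suffice for large $L$. $\square$

*Proof of Theorem 3.2.* Suppose that $K\ge405$ and that every symmetric Boolean function of $K$ bits has a $K^{-3}$-approximator of degree at most $\Delta$. Let $\nu=\lceil\log_2(K+1)\rceil$. We prove the degree bound with
$$\gamma_0=\max\Big\{\frac12,\ \frac{\log(3\Delta)}{\log(K/2\nu)}\Big\}.\tag{4}$$
Lemma A.3 provides a large $K$ with $\Delta\le K/\log^2K$, for which $\gamma_0<1$.

We add the integers by a tree of parallel counters [14, 4]. Given $K$ nonnegative integers, let $s_j$ be the number of them whose digit $j$ is $1$. Replace them by the $\nu$ integers
$$\sum_j2^{j+t}\cdot(\text{digit }t\text{ of }s_j),\qquad t=0,\dots,\nu-1.$$
The sum is preserved, and each new digit is a symmetric function of $K$ old digits.

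While $m>K$ integers remain, split them into groups of $K$, padding with zeros, and apply this replacement to every group. One round leaves $\nu\lceil m/K\rceil\le2\nu m/K$ integers. So after at most $\lceil\log n/\log(K/2\nu)\rceil$ rounds, at most $K$ remain. None of them exceeds the total, so each has at most $B'=B+\lceil\log_2n\rceil$ digits.

By induction, each digit after $\ell$ rounds has a $K^{-3}$-approximator of degree at most $(3\Delta)^\ell$. Indeed, substitution multiplies the degree by at most $\Delta$ and gives error at most $K^{-3}+8K^{-2}\le9K^{-2}$. Lemma A.1(b) then triples the degree and lowers the error to $405K^{-4}\le K^{-3}$. The final digits therefore have approximators of degree at most $3\Delta n^{\gamma_0}$.

Let $\delta'=\delta/(8KB')$. Applying Lemma A.1(b) another $\lceil\log_2\log_2(1/\delta')\rceil$ times lowers the error of each final digit to $\delta'$. This multiplies the degree by $O(\log^2(1/\delta'))$. Now $\phi(a_1+\dots+a_n)$ is a function of at most $KB'$ final digits. Substitute their approximators into its exact multilinear polynomial. Lemma A.1(a) gives error at most $\delta$, and the degree is $O(n^{\gamma_0}B'\log^2(1/\delta'))$, as required.

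It remains to treat $p\to0$. By [1, Theorem 1.2], every symmetric Boolean function of $K$ bits has a random real polynomial of degree $O(\sqrt{K\log K})$ that is wrong with probability at most $K^{-3}/2$ on each input. We may assume finite support, by keeping one polynomial for each possible set of wrong inputs. As $p\to0$, the moment $\mathbb E|P(z)-f(z)|^p$ tends to $\Pr[P(z)\ne f(z)]$. There are finitely many $f$ and $z$, so for all small enough $p$ these polynomials are $K^{-3}$-approximators. With $\Delta=O(\sqrt{K\log K})$, the exponent (4) tends to $\frac12$ as $K\to\infty$. $\square$

## B A Neuron Is Close to a Mixture of Low-Dimensional Bumps

*Proof of Theorem 3.3.* We may assume that $d$ is large.

*Discretization.* Draw $s$ uniformly from $[0,h)^d$, and partition $\mathbb R^d$ into half-open cubic cells with corners in $s+h\mathbb Z^d$. Let $\bar x$ be the lower corner of the cell of $x$. Define
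$$a_j(x_j)=\big\lfloor(w_j^*\bar x_j+3dR)/h\big\rfloor\ \text{ if }|\bar x_j|\le3d,\qquad a_j(x_j)=0\ \text{ otherwise}.$$
These are integers in $[0,6dR/h]$, so they have $B=O(d^c)$ digits. Put
$$\Gamma=4d^2R,\qquad\phi(m)=\min\big\{1,[hm-3d^2R+b^*]_+/\Gamma\big\},\qquad f_s(x)=\Gamma\,\phi\Big(\sum_ja_j(x_j)\Big).$$
If $\|x\|\le d$ then $f(x)\in[0,\Gamma]$. If also $\|x'\|_\infty\le2d$, then
$$|f_s(x')-f(x)|\le R\|x'-x\|+2dRh.\tag{5}$$

Let $P$ be the $h$-approximator of Theorem 3.2 for $\phi$, with $n=d$, drawn independently of $s$. Its degree is at most some $D=O(d^{\gamma_0+3c})$ that does not depend on the neuron. Let $F_0(x)$ be $\Gamma$ times the value of $P$ at the digits of $a_1(x_1),\dots,a_d(x_d)$. Both $F_0$ and $f_s$ are constant on cells, and on each cell $\mathbb E_P|F_0-f_s|^p\le\Gamma^ph$.

*Smoothing.* Define $F(x)=\mathbb E_zF_0(x+\tau z)$ and $\tilde f_s(x)=\mathbb E_zf_s(x+\tau z)$, where $z\sim N(0,I_d)$. For every $x$ and $s$,
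$$\mathbb E_P|F(x)-\tilde f_s(x)|^p\le\Gamma^ph\sum_{\text{cells }\mathcal C}\Pr_z[x+\tau z\in\mathcal C]^p.$$
The sum factors over the coordinates, and the $s_j$ are independent. The average of one factor over $s_j$ is
$$\frac1h\int_{\mathbb R}\Pr\big[t+\tau z_1\in[0,h)\big]^p\,dt\le1+\frac2h\int_0^\infty e^{-pt^2/2\tau^2}dt=1+\frac{\sqrt{2\pi/p}}d.$$
So the sum has average $O(1)$ over $s$.

Now let $\|x\|\le d$. When $\|z\|\le d$ we have $\|\tau z\|\le h$, so (5) applies to $x'=x+\tau z$. Using (2) for the remaining $z$,
$$|\tilde f_s(x)-f(x)|\le3dRh+2\Gamma e^{-d/4}\le4dRh.$$
Therefore
$$\mathbb E_{s,P}|F(x)-f(x)|^p\le O(\Gamma^ph)+(4dRh)^p=O(d^2R^{-2})\qquad\text{whenever }\|x\|\le d.\tag{6}$$

*Fixing the randomness.* Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. There are at most $(dB+1)^D$ monomials, so (3) at $z=0$ gives $\mathbb E\|P\|_1^p\le2(2dB+2)^D$. Apply Markov's inequality to this bound and to (6) integrated over $x$. We obtain fixed $s$ and $P$ with
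$$\|P\|_1\le\big(6(2dB+2)^D\big)^{1/p},\qquad\mathbb E_x\big[|F(x)-f(x)|^p\,\mathbf 1_{\|x\|\le d}\big]=O(d^2R^{-2}).$$

*$F$ is a mixture.* Every digit of $a_j(x_j)$ vanishes for $|x_j|>4d$. So each monomial of $P$ becomes a product $\prod_{j\in S}\mathbf 1_{A_j}(x_j)$, with $|S|\le D$ and $A_j\subseteq[-4d,4d]$. Smoothing turns the $j$-th factor into
$$\mathbb E_{y_j}\Big[\frac{8d}{\tau\sqrt{2\pi}}\,\mathbf 1_{A_j}(y_j)\,e^{-(x_j-y_j)^2/2\tau^2}\Big].$$
Thus $F$ is a $(D,\Lambda)$-mixture with $\Lambda=\Gamma\,(6(2dB+2)^D)^{1/p}(4d/\tau)^D$. We have $\log\Lambda=O(d^{\gamma_0+4c})=o(d^\gamma)$.

Finally, $|F(x)-f(x)|^p\le1+(d+1)^D\Lambda+R+R\|x\|$ for all $x$. By (2) and Cauchy–Schwarz, the region $\|x\|>d$ contributes at most $e^{-d/8+o(d)}\le R^{-2}$ to $\mathcal L_p(F,f)$. $\square$

## C Sparse Features Reproduce All Mixtures

*Proof of Theorem 3.4.* Let $(w,b)$ be the parameters of a sparse ReLU feature. For $|S|\le D$, the probability $\pi_S$ that $w$ has support exactly $S$ is at least $d^{-D/2}e^{-2\sqrt d}$. The Gaussian characteristic function gives
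$$G_{S,y}(x)=\mathbb E_w\big[\cos(\langle w,x-y\rangle/\tau)\ \big|\ \operatorname{supp}w=S\big].$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let
$$\psi_{w,y}(t)=\cos\big((t-\langle w,y\rangle)/\tau\big)\,\chi(t/d^2).$$
This function is smooth and supported in $[-d^2,d^2]$, so $\psi_{w,y}(t)=\mathbb E_b\big[2d^2\psi_{w,y}''(-b)[t+b]_+\big]$ for all $t$. Define
$$g_{S,y}(w,b)=\frac{2d^2}{\pi_S}\,\psi_{w,y}''(-b)\,\mathbf 1_{\operatorname{supp}w=S},\qquad\tilde G_{S,y}(x)=\mathbb E_{w,b}\big[g_{S,y}(w,b)[\langle w,x\rangle+b]_+\big].$$
Since $|\psi_{w,y}''|=O(\tau^{-2})$ and $\gamma>\frac12$, all the $|g_{S,y}|$ are bounded by some $U=\exp(o(d^\gamma))$.

The difference $|\tilde G_{S,y}(x)-G_{S,y}(x)|$ is at most $\Pr\big[|\langle w,x\rangle|>d^2/2\mid\operatorname{supp}w=S\big]$. This is at most $1$ for all $x$, and at most $2e^{-d^2/8}$ when $\|x\|\le d$. By (2), $\|\tilde G_{S,y}-G_{S,y}\|_2\le2e^{-d/8}$.

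Now form the empirical average
$$\hat G_{S,y}(x)=\frac1r\sum_{i=1}^rg_{S,y}(w_i,b_i)[\langle w_i,x\rangle+b_i]_+.$$
Its mean is $\tilde G_{S,y}(x)$, and bounding the variance gives $\mathbb E\|\hat G_{S,y}-\tilde G_{S,y}\|_2^2\le U^2(3d+d^4)/r$. Hence the random variable
$$\Xi=\sum_{|S|\le D}\mathbb E_y\|\hat G_{S,y}-G_{S,y}\|_2$$
has expectation at most $\exp(-d^\gamma/2+o(d^\gamma))$. By Markov's inequality, $\Xi\le\exp(-d^\gamma/5)$ with probability at least $1-\exp(-d^\gamma/5)$.

This event does not depend on the mixture. Given a mixture $F$ with coefficients $K_S$, take $N=\sum_S\mathbb E_y[K_S(y)\hat G_{S,y}]$. It is a linear combination of the $r$ features. Only $S=\operatorname{supp}w_i$ contributes to $u_i$, so $|u_i|\le\Lambda U/r\le1$. By Minkowski's inequality, $\|N-F\|_2\le\Lambda\Xi\le\exp(-d^\gamma/6)$. $\square$

## D Proof of Theorem 4.2

All implicit constants in this appendix are universal. Put $w_0=w^*/\|w^*\|$ and $u_0=-\|w^*\|$, so that the error is $E(x)=\sum_{i=0}^ru_i[\langle w_i,x\rangle]_+$. Below, $u$ includes the coordinate $u_0$.

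For $i\ne j$ we have $\Pr[|\langle w_i,w_j\rangle|>\frac1{10}]\le2e^{-d/200}$. So with the stated probability all these inner products are at most $\frac1{10}$ in absolute value, and we assume this from now on. The Gram matrix of any three of the vectors then has eigenvalues at least $0.8$. Hence the projection of any $w_i$ onto the span of at most three others has squared norm at most $0.03/0.8<\frac14$.

*An alternating sum.* Let $M=O(\log(2r))$ be the least even integer with $2^M\ge2(r+1)^2$. Let $\theta_j=\pi j/M$ and
$$\zeta(s,t)=\frac1{2M}\sum_{j=0}^{2M-1}(-1)^j[s\cos\theta_j+t\sin\theta_j]_+.$$
For even $n$, the $n$-th Fourier coefficient $\alpha_n$ of $[\cos\theta]_+$ has modulus $1/(\pi|n^2-1|)$. The alternating sum keeps exactly the frequencies $n\equiv M\pmod{2M}$, so
$$\zeta(\rho\cos\theta,\rho\sin\theta)=\rho\sum_{n\equiv M\ (\mathrm{mod}\ 2M)}\alpha_ne^{in\theta}.$$
Under the standard Gaussian measure on $\mathbb R^2$, it follows that $\|\zeta\|_2=\Omega(M^{-2})$ and $\|\zeta\|_6=O(M^{-2})$. Also, $\zeta$ is orthogonal to all polynomials of degree less than $M$, since those contain only angular frequencies $|n|<M$.

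*Near independence.* Let $x,x'$ be independent standard Gaussian vectors, and put $Z_i=\zeta(\langle w_i,x\rangle,\langle w_i,x'\rangle)/\|\zeta\|_2$. Condition on the projections of $x$ and $x'$ onto the span of at most three of the other vectors. The conditional expectation of $Z_i$ is given by the Ornstein–Uhlenbeck operator with some correlation $\beta\le\frac12$. This operator multiplies Hermite components of degree $m$ by $\beta^m$, so the conditional expectation has $L^2$ norm at most $2^{-M}$.

By Hölder's inequality, $|\mathbb EZ_iZ_j|\le2^{-M}$ for $i\ne j$, and $|\mathbb EZ_iZ_jZ_kZ_l|=O(2^{-M})$ whenever some index occurs exactly once. Let $Z=\sum_iu_iZ_i$. Since $\|u\|_1^2\le(r+1)\|u\|^2$,
$$\mathbb EZ^2\ge\|u\|^2-2^{-M}\|u\|_1^2\ge\tfrac12\|u\|^2,\qquad\mathbb EZ^4=O\big(\|u\|^4+2^{-M}\|u\|_1^4\big)=O(\|u\|^4).$$
By the Paley–Zygmund inequality, $|Z|\ge\|u\|/2\ge\|w^*\|/2$ with probability $\Omega(1)$.

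*Conclusion.* By the definition of $\zeta$,
$$\|\zeta\|_2\,Z=\frac1{2M}\sum_{j=0}^{2M-1}(-1)^jE(x\cos\theta_j+x'\sin\theta_j).$$
So with probability $\Omega(1)$, one of these $2M$ points has $|E|=\Omega(\|w^*\|/M^2)$. Each point is a standard Gaussian vector. By the union bound, a standard Gaussian input has an error of this size with probability $\Omega(1/M)$. $\square$
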